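# Edge-disjoint networks with unicyclic components and no short cycles

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ben-Ameur, Hadji and Ouorou studied the NP-hard problem of finding a cheapest spanning subgraph whose components are unicyclic and whose cycles have more than $p$ edges. We ask what this girth constraint costs when $k$ edge-disjoint subgraphs are built together. In a simple graph it costs nothing once $k\ge 6p$: every union of $k$ pseudoforests is then a union of $k$ pseudoforests of girth greater than $p$. This fails for $k<(2p-1)/3$, so the threshold is linear in $p$. For $p=3$ it is exactly 2. When $k\ge 6p$, the design problem is solvable in polynomial time, and every point of the matroid relaxation with coordinates at most $1/k$ lies in the girth-constrained polytope. For every $\varepsilon>0$, the problem remains NP-hard on instances with $k\ge(2/3-\varepsilon)p$.

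**Keywords:** *network design, pseudoforests, girth, bicircular matroid, polyhedra*

## 1 Introduction

Let $G=(V,E)$ be a simple graph with edge weights, and let $p\ge3$. A *network* is a spanning subgraph in which every component contains exactly one cycle. Ben-Ameur, Hadji and Ouorou [1, 2] look for a cheapest network whose cycles all have more than $p$ edges. We look for $k$ such networks, pairwise edge-disjoint and of minimum total weight.

The motivation in [1] is that a cycle protects the traffic between its nodes, so that long cycles are preferable. Several networks are needed when different services or operators may not share a link. One would expect them to compete for long cycles, making the problem harder. We show that the girth constraint disappears when there are enough of them.

For $k=1$, networks are the bases of size $|V|$ of the bicircular matroid. The girth constraint destroys this structure, and $p=|V|-1$ gives the traveling salesman problem [1]. Requiring given nodes to lie on cycles, instead of bounding the girth, leaves the problem polynomial [3].

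For general $k$ and no girth constraint, we get a classical subject. A *pseudoforest* is a graph with at most one cycle in each component. A graph is a union of $k$ pseudoforests exactly when it has an orientation with out-degrees at most $k$, a condition characterized by Hakimi [8]. If the graph is simple, it is then a union of $k+1$ forests [11]. So one extra class removes all cycles. With only $k$ classes and $k|V|$ edges, however, every class must contain a cycle.

Other properties of the classes have been studied. Grout and Moore [7] and Mies, Moore and Smith-Roberge [10] bound the size and diameter of the components of one class under a density hypothesis. The closest construction we know is that of Gholami et al. [6]. They peel off pseudoforests one at a time, keeping each unicyclic component larger than the current out-degree. Such a guarantee deteriorates to a constant for the last classes. If the classes must be 2-factors, even triangles cannot always be avoided, and Bertram and Horák [4] decide when they can in 4-regular graphs. We know of no earlier result excluding triangles from all $k$ pseudoforests.

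Let $\kappa(p)$ be the least $k\geq1$ such that every simple graph that is a union of $k$ pseudoforests is also a union of $k$ pseudoforests of girth greater than $p$. We prove that
$$\frac{2p-1}{3}\le\kappa(p)\le 6p,\qquad \kappa(3)=2 .$$
The lower bound comes from the degree inequalities of [1]. The upper bound combines a local search on packings of cycles with Edmonds' theorem on disjoint branchings [5]. For $p\ge4$ we determine $\kappa(p)$ only up to a constant factor.

Section 2 gives the notation and a linear formulation. The bounds on $\kappa(p)$ are proved in Section 3. Section 4 contains the consequences for the design problem and its polytope, and the hardness result.

## 2 Notation and Mathematical Formulation

Throughout, $G=(V,E)$ is simple, $n=|V|$ and $p\ge3$. The set of edges at a vertex $v$ is $\delta(v)$. The number of edges of a cycle $C$ is $|C|$, and $C$ is *long* if $|C|\ge p+1$. A network is *long* if all its cycles are. As in [1], $P(G,p)$ is the convex hull of the incidence vectors of long networks.

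A *$k$-decomposition* is a partition of $E$ into $k$ pseudoforests, possibly empty, which we call classes or colours. Its cycles are the cycles contained in a class. It is *long* if all its cycles are long.

A *$k$-orientation* is an orientation with out-degrees at most $k$. An edge set is a pseudoforest if and only if it has a 1-orientation, and in a 1-orientation every cycle is directed. Hence $G$ has a $k$-decomposition if and only if it has a $k$-orientation. A pseudoforest on $V$ has at most $n$ edges, with equality exactly when it is a network.

Let $Q_k(G)$ be the set of vectors $x$ for which some $y\ge0$ satisfies
$$
\begin{aligned}
&x_e=y_{ie}+y_{je}\le 1/k, &&\forall e=ij\in E,\\
&\textstyle\sum_{e\in\delta(i)}y_{ie}=1, &&\forall i\in V.
\end{aligned}\tag{1}
$$
For $k=1$ this is the compact matroid relaxation used in [1]. The constraint matrix for $y$ is the incidence matrix of a bipartite graph on $V\cup E$, so it is totally unimodular. Therefore $kQ_k(G)$ is the convex hull of the edge sets that can be oriented with all out-degrees equal to $k$. These sets are exactly the unions of $k$ edge-disjoint networks.

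We need one family of valid inequalities for $P(G,p)$, the case $B=\emptyset$ of inequalities (5) in [1]:
$$\sum_{v\in A}\bigl(2-x(\delta(v))\bigr)\le n-(p+1),\qquad A\subseteq V.\tag{2}$$
They hold because a long network has no isolated vertex and has at least $p+1$ vertices of degree at least 2.

We use Edmonds' theorem in the following form ([5]; see [9] and [13, Chapter 53]).

**Edmonds' theorem.** *Let $R_1,\dots,R_k$ be nonempty vertex sets in a digraph, parallel arcs being allowed. Suppose that every nonempty vertex set $X$ is left by at least $|\{i:R_i\cap X=\emptyset\}|$ arcs. Then there are disjoint acyclic arc sets $B_1,\dots,B_k$ such that each vertex outside $R_i$ is the tail of exactly one arc of $B_i$, and each vertex of $R_i$ is the tail of none. They can be found in polynomial time.*

## 3 A decomposition study

The main result is the following.

**Proposition 3.1** *We have $(2p-1)/3\le\kappa(p)\le6p$ and $\kappa(3)=2$. If $k\ge\kappa(p)$, every simple graph with a $k$-decomposition has a long $k$-decomposition. It can be chosen to have the fewest cycles among all $k$-decompositions, long or not.*

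We begin with the lower bound.

**Proposition 3.2** *If $1\le k<(2p-1)/3$, some simple graph $G$ has a $k$-decomposition but no long one. For this graph, $Q_k(G)\not\subseteq P(G,p)$.*

*Proof.* Take a clique on $\{0,\dots,k\}$ and an independent set $A$ of $k(k+1)/2$ further vertices, each joined to the whole clique. Orient the clique edges from larger to smaller index. Partition $A$ into sets $A_i$ of size $k-i$, for $0\le i\le k$. Orient the edges between $i$ and $A_i$ away from $i$, and all remaining edges towards the clique.

Every out-degree is now $k$. So $G$ has a $k$-decomposition, and the constant vector $x=1/k$ belongs to $Q_k(G)$. For this vector, (2) reads
$$p+1\le n-|A|(1-1/k)=3(k+1)/2,$$
which is false. Thus $x\notin P(G,p)$. Since $|E|=kn$, the classes of a long $k$-decomposition would be long networks with average $x$. So there is none. ∎

For the upper bounds we choose the cycles first and the colours afterwards. A *packing* consists of a $k$-orientation of $G$ and a set $\mathcal C$ of arc-disjoint directed cycles in it. Add a vertex $r$, and add parallel arcs from each $v\in V$ to $r$ until $v$ has out-degree exactly $k$. An arc is *free* if it lies on no member of $\mathcal C$. In particular, the arcs to $r$ are free.

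For $X\subseteq V$, let $d(X)$ be the number of free arcs leaving $X$, and let $t(X)$ be the number of members of $\mathcal C$ meeting $X$. Put
$$f(X)=d(X)+t(X).$$
Both $d$ and $t$ are submodular, and $f(\{v\})=k$ for every $v\in V$. A nonempty set $X$ is *deficient* if $f(X)<k$ and *tight* if $f(X)=k$.

**Proposition 3.3** *If a packing has no deficient set, then $G$ has a $k$-decomposition whose cycles all belong to $\mathcal C$, and no $k$-decomposition of $G$ has fewer cycles than this one.*

*Proof.* Delete members of $\mathcal C$ one at a time, as long as this creates no deficient set. The arcs of a deleted cycle become free. Deleting $C$ lowers $f(X)$ by one if $V(C)\subseteq X$. It does not lower $f(X)$ otherwise, since a directed cycle that meets $X$ without lying in $X$ has an arc leaving $X$. So, at the end, every member of $\mathcal C$ lies in a tight set.

If two tight sets $X,Y$ intersect, then $f(X\cup Y)\le 2k-f(X\cap Y)\le k$, so their union is tight. Singletons are tight. Hence the maximal tight sets, which we call *regions*, partition $V$. Every member of $\mathcal C$ lies inside a region.

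We first colour between regions. Shrink each region $T$ to a vertex and keep the free arcs leaving $T$. Replace each member of $\mathcal C$ inside $T$ by an arc from $T$ to $r$. Every nonempty union $X$ of regions is now left by $f(X)\ge k$ arcs, and each single region by exactly $k$.

Edmonds' theorem, with all root sets equal to $\{r\}$, colours these arcs so that each colour is acyclic and leaves each region exactly once. The arc of colour $i$ leaving $T$ stands either for a free arc of the original digraph or for a member of $\mathcal C$. Give that arc or cycle colour $i$. Let $R_{T,i}$ consist of the tail of the arc, or of the vertices of the cycle.

We next colour inside a region $T$. For nonempty $X\subseteq T$, the number of free arcs from $X$ to $T\setminus X$ is
$$f(X)-|\{i:R_{T,i}\cap X\ne\emptyset\}|\ \ge\ |\{i:R_{T,i}\cap X=\emptyset\}|.$$
Apply Edmonds' theorem to the free arcs inside $T$, with root sets $R_{T,1},\dots,R_{T,k}$, and give $B_i$ colour $i$.

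Each vertex of $V$ is now the tail of one arc of each colour. So all arcs are coloured, and deleting $r$ gives a $k$-decomposition. A cycle of colour $i$ is directed and cannot visit two regions. Inside a region $T$ it must meet $R_{T,i}$, because $B_i$ is acyclic. It is therefore the member of $\mathcal C$ in $T$ that received colour $i$.

Finally, a region $T$ spans
$$k|T|-d(T)=k(|T|-1)+t(T)$$
edges. A pseudoforest on $T$ with $c$ cycles has at most $|T|-1+c$ edges. So every $k$-decomposition has at least $t(T)$ cycles inside $T$, and at least $|\mathcal C|$ cycles in all. ∎

It remains to find a packing of long cycles with no deficient set. Suppose that a packing has a deficient set $X$, and let $H$ be the digraph of free arcs with both ends in $X$. We may assume that $H$ is strongly connected. Indeed, replacing $X$ by a strong component that no arc of $H$ leaves increases neither $d$ nor $t$. Also $|X|\ge2$, since singletons are tight.

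For $v\in X$, let

- $\ell(v)$ be the number of members of $\mathcal C$ through $v$;
- $d_v$ be the number of free arcs from $v$ that leave $X$;
- $N(v)$ be the set of out-neighbours of $v$ in $H$.

Put $\lambda(v)=\ell(v)+d_v$. As $G$ is simple,
$$|N(v)|=k-\lambda(v),\qquad \ell(v)\le t(X),\qquad \sum_{v\in X}d_v=d(X).\tag{3}$$
Reversing a directed cycle of $H$ changes no out-degree and no member of $\mathcal C$, so it gives another packing.

**Proposition 3.4** *If $k=6p$ and $G$ has a $k$-orientation, then $G$ has a packing of long cycles with no deficient set.*

*Proof.* Consider the packings of long cycles in which each vertex lies on at most $4p$ members. The empty packing is one of them. Choose one with $|\mathcal C|$ maximum and, subject to this, with $\sum_{C\in\mathcal C}|C|$ minimum. Suppose it has a deficient set, and take $X$ and $H$ as above. Then $f(X)\le 6p-1$.

*Step 1: a vertex has few out-neighbours on any one cycle.* For $u\in X$ and $C\in\mathcal C$, we claim that

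(a) if $u\in V(C)$, then $|N(u)\cap V(C)|\le p-2$;

(b) if $u\notin V(C)$ and $\ell(u)<4p$, then $|N(u)\cap V(C)|\le p+1$.

For (a), let $h\in N(u)\cap V(C)$, and let $s$ be the length of the directed path of $C$ from $h$ to $u$. The edge $uh$ is not on $C$, so $2\le s\le|C|-2$. This path and the arc $(u,h)$ form a directed cycle shorter than $C$. If it were long, it could replace $C$, contrary to minimality. Hence $2\le s\le p-1$, which proves (a).

For (b), fix $a\in N(u)\cap V(C)$. Since $H$ is strongly connected, the arc $(u,a)$ lies on a directed cycle of $H$. Reverse this cycle. We obtain the arc $(a,u)$, while the other arcs leaving $u$ keep their direction.

Let $h\ne a$ belong to the original set $N(u)\cap V(C)$, and let $s\ge1$ be the length of the directed path of $C$ from $h$ to $a$. This path and the arcs $(a,u),(u,h)$ form a directed cycle of length $s+2$. Since $\ell(u)<4p$, it could replace $C$ if it were long and shorter than $C$. Hence $s\le p-2$ or $s\in\{|C|-2,|C|-1\}$. There are at most $p$ choices for $h$, which proves (b).

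We return to the original orientation. If $u\in X$ and $\ell(u)<4p$, then (a), (b) and (3) give
$$\sum_{h\in N(u)}\lambda(h)\le(p+1)\,t(X)+d(X)\le(p+1)(6p-1)<(2p+1)(3p+1).$$
With $L=\{v\in X:\lambda(v)\le3p\}$, it follows that
$$|N(u)\setminus L|\le2p\qquad\text{whenever }\ell(u)<4p.\tag{4}$$

*Step 2: the set $L$ is nonempty.* Some $u\in X$ has $d_u=0$. Otherwise any $v\in X$ would satisfy
$$k=\ell(v)+d_v+|N(v)|\le t(X)+d_v+\sum_{h\in N(v)}d_h\le f(X)<k.$$

Suppose that $\lambda\ge4p$ throughout $X$. Then this vertex $u$ has $\ell(u)=4p$ and $|N(u)|=2p$. For each $h\in N(u)$, the number of members of $\mathcal C$ containing both $u$ and $h$ is at least
$$\ell(u)+\ell(h)-t(X)\ge 8p-d_h-t(X)\ge 8p-f(X)\ge2p+1.$$
Summing over $h$ and using (a) gives $2p(2p+1)\le4p(p-2)$, which is false.

So some $v\in X$ has $\lambda(v)<4p$. Then $|N(v)|\ge2p+1$, and (4) shows that $L\ne\emptyset$.

*Step 3: one more cycle.* Every $v\in L$ has $|N(v)|\ge3p$. By (4), it has at least $p$ out-neighbours in $L$. Take a directed path of $H$ within $L$ that cannot be extended in $L$ at its last vertex. That vertex has at least $p$ out-neighbours on the path, and the earliest of them closes a long directed cycle.

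Add this cycle to $\mathcal C$. Each of its vertices then lies on at most $3p+1\le4p$ members. This contradicts the maximality of $|\mathcal C|$. ∎

For triangles, a closer look at $H$ gives the exact threshold.

**Proposition 3.5** *If $p=3$, $k=2$ and $G$ has a 2-orientation, then $G$ has a packing of long cycles with no deficient set.*

*Proof.* Choose a packing of long cycles with $|\mathcal C|$ maximum. Suppose it has a deficient set, and take $X$ and $H$ as above. Then $f(X)\le1$.

Choose a directed cycle of $H$ through each arc. By maximality, all these cycles are triangles. Two distinct ones share no arc. Indeed, given directed triangles $abc$ and $abc'$, reversing the first creates the long directed cycle $acbc'$. Thus $H$ is an arc-disjoint union of directed triangles. In particular it is *balanced*: in-degree equals out-degree at every vertex.

In a balanced digraph, any edge-disjoint cycles of the underlying graph can be made directed without changing the out-degrees. To do so, orient them cyclically and give the remaining edges, which have even degrees, a balanced orientation. So, by maximality, the underlying graph of $H$ has no cycle of length at least 4. It is connected and bridgeless, so its blocks are triangles.

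If there are $s$ blocks, then $|X|=2s+1$, and (3) gives
$$\sum_{v\in X}\lambda(v)=2|X|-3s=s+2\ge3.$$
This is impossible if $t(X)=0$. Hence $d(X)=0$, and exactly one member $C$ of $\mathcal C$ meets $X$. By (3), $C$ contains exactly $s+2$ vertices of $X$, namely those lying in only one block.

The digraph $H\cup C$ is balanced. It therefore suffices to find two edge-disjoint long cycles in its underlying graph, since they could replace $C$.

Suppose $s=1$ and $X=\{a,b,c\}$. These vertices cut $C$ into three paths, each with at least two edges. The path from $a$ to $b$ avoiding $c$, together with $bc$ and $ca$, is a long cycle. The rest of $C$, together with $ab$, is another.

Suppose $s\ge2$. Take an end block $abc$ with cut vertex $c$. Then $a,b\in V(C)$ and $c\notin V(C)$, and $a,b$ cut $C$ into two paths with at least two edges each. If $|C|\ge5$, close a longest of these paths with $ab$, and close the other with $ac$ and $cb$. If $|C|=4$, then $s=2$ and $V(C)\subset X$. So $H\cup C$ has five vertices and ten edges. It is $K_5$, which splits into two cycles of length 5. ∎

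*Proof of Proposition 3.1.* The bounds on $\kappa(p)$ and the value of $\kappa(3)$ follow from Propositions 3.2–3.5.

Let $k\ge\kappa(p)$, and start from any $k$-decomposition. While some class contains a short cycle, take it together with $\kappa(p)-1$ other classes, and replace them by a long decomposition of their union. The number of classes containing a short cycle decreases. So we reach a long $k$-decomposition.

Give each class a 1-orientation, and let $\mathcal C$ be the set of all cycles of the decomposition. Colour the arcs to $r$ so that every vertex of $V$ is the tail of one arc of each colour. Given a nonempty $X\subseteq V$, follow the arcs of colour $i$ from a vertex of $X$. The walk either reaches a cycle of colour $i$ while still in $X$, or leaves $X$ by a free arc of colour $i$. Hence $f(X)\ge k$. Proposition 3.3 now gives a long $k$-decomposition with the fewest cycles. ∎

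## 4 A Polynomial Algorithm

We first return to the polytope of [1]. Tightening the upper bounds in the compact formulation turns it from an outer approximation of $P(G,p)$ into an inner one.

**Proposition 4.1** *If $k\ge\kappa(p)$, then $Q_k(G)\subseteq P(G,p)$ for every simple graph $G$.*

*Proof.* Let $x\in Q_k(G)$. By Section 2, $kx$ is a convex combination of unions of $k$ edge-disjoint networks. Each such union has $kn$ edges and, by Proposition 3.1, a long $k$-decomposition. Its classes have $n$ edges each, so they are long networks. Dividing by $k$ proves the claim. ∎

Thus no valid inequality for $P(G,p)$ can cut off a point of $Q_1(G)$ whose coordinates are all at most $1/(6p)$. Proposition 3.2 shows that the order $1/p$ is best possible.

**Proposition 4.2** *Suppose that $k\ge6p$, or that $p=3$ and $k\ge2$. In a simple graph with rational edge weights, $k$ edge-disjoint long networks exist if and only if $k$ edge-disjoint networks do, and the two minimum total weights are equal. An optimal family of long networks can be found in polynomial time, with $k$ and $p$ part of the input. The same statements hold if all networks must be connected.*

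*Proof.* We may assume $k<n$, since otherwise there are too few edges. We first check that the construction of Section 3 takes polynomial time.

Deficient sets and regions are found by maximum flow computations. Give the free arcs capacity 1. Add a node for each $C\in\mathcal C$, with arcs of infinite capacity from the vertices of $C$ and an arc of capacity 1 to $r$. The minimum capacity of a cut separating $v$ from $r$ is $\min\{f(X):v\in X\}$. If no set is deficient, the maximal minimizer is the maximal tight set containing $v$.

Start from any orientation with the required out-degree bound and from $\mathcal C=\emptyset$. Given a deficient set, the proof of Proposition 3.4 either shortens a member of $\mathcal C$, because (a) or (b) fails, or adds a member. Both $|\mathcal C|$ and the total length are at most $|E|$, so there are $O(|E|^2)$ iterations. The proof of Proposition 3.5 increases $|\mathcal C|$ at each iteration. Edmonds' theorem is algorithmic, and the reduction in the proof of Proposition 3.1 uses at most $k$ rounds.

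Now minimize the weight over $kQ_k(G)$. This is a transportation problem. It is infeasible if there are no $k$ edge-disjoint networks, and otherwise it yields a cheapest union of such networks. Compute a long $k$-decomposition of this union. Its classes are long networks of the same total weight.

For the connected version, the edge sets containing at most one cycle form a matroid [1]. Its independent sets of size $n$ are the connected networks. A cheapest union of $k$ disjoint such sets is found by matroid union [13, Chapter 42]. This union has a $k$-decomposition with $k$ cycles, so we can compute a long one with at most $k$ cycles. Each class has $n$ edges, and hence as many cycles as components. All classes are therefore connected. ∎

The last argument also strengthens, for simple graphs, the familiar fact that a $2k$-edge-connected graph has $k$ edge-disjoint spanning trees.

**Proposition 4.3** *If $k\ge\kappa(p)$, every simple $2k$-edge-connected graph with at least two vertices contains $k$ edge-disjoint connected long networks.*

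*Proof.* Delete any $k$ edges. Every partition of $V$ into $s\ge2$ parts still has at least $ks-k$ crossing edges. By the theorem of Tutte and Nash-Williams [13, Chapter 51], there remain $k$ edge-disjoint spanning trees. Add one deleted edge to each. Apply Proposition 3.1 to their union, and count cycles as in the preceding proof. ∎

Finally, a linear number of networks is also needed for tractability. Hardness persists asymptotically up to the lower bound of Proposition 3.2.

**Proposition 4.4** *Fix $\varepsilon>0$. Given a simple graph $G$ and integers $k,p$ with $k\ge(2/3-\varepsilon)p$, it is NP-hard, under Turing reductions, to decide whether $G$ contains $k$ edge-disjoint long networks.*

*Proof.* Hamiltonicity is NP-complete for 4-regular graphs [12]. By trying every edge, it suffices to decide whether a 4-regular graph $\Gamma$ has a Hamiltonian cycle through a given edge $uv$.

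Delete $uv$, and add new vertices $a,z$ with edges $au,vz$. Call the result $J$. If $J$ has $s$ vertices, it has $2s-3$ edges. It has a Hamiltonian path, necessarily from $a$ to $z$, exactly when $\Gamma$ has the required cycle.

Put $k=2m-1$ and $p+1=3m+s-1$, where $m$ is a sufficiently large constant multiple of $s$. Then $k\ge3$ and $k\ge(2/3-\varepsilon)p$. The graph $G$ consists of a clique $K$ on $2m$ vertices, with a distinguished vertex $q$, and the following $km$ *pieces*, with no edges between different pieces:

- $k(m-1)$ single vertices, each joined to all of $K$;
- $k$ copies of $J$, in which $a$ and $z$ are joined to all of $K\setminus\{q\}$, and each other vertex is joined to $k-2$ vertices of $K$.

Each piece $W$ is incident with exactly $k|W|+1$ edges. The clique has $km$ edges, so $|E|=kn$.

Suppose that $k$ edge-disjoint long networks exist. They partition $E$. Orient each with all out-degrees 1. Then exactly one arc enters each piece. No long cycle fits inside a piece, since $s\le p$. So each piece meets at most one cycle of the decomposition, and meets it in a path.

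Choose one cycle from each network, and let $\pi$ be the maximum number of vertices on a path of $J$. Counting the vertices of these cycles gives
$$k(3m+s-1)\le 2mk+k(m-1)+k\pi.$$
Hence $\pi=s$.

Conversely, suppose that $J$ has a Hamiltonian path. Split $K$ into perfect matchings $M_1,\dots,M_k$. Assign to each colour $i$ its own copy of $J$ and $m-1$ single vertices. Link the $m$ edges of $M_i$ into a cycle through these $m$ pieces. Traverse $J$ along its Hamiltonian path, using a link that avoids $q$. This cycle has length $p+1$. Orient it cyclically and give it colour $i$.

The unused edges inside this copy of $J$ form a 2-factor of $J-\{a,z\}$. Orient its cycles cyclically. Colour them with two colours different from $i$, using both colours on each cycle. Orient all remaining edges of $G$ towards $K$.

Each vertex in a piece assigned to $i$ is the tail of exactly $k-1$ arcs outside the cycle of colour $i$. Complete the colouring so that these arcs receive the $k-1$ other colours. Every vertex of $G$ now has out-degree 1 in each colour. No arc of another colour enters a piece assigned to $i$, and no piece contains a monochromatic cycle. So the only monochromatic cycles are the $k$ long ones constructed above. ∎

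## 5 Conclusion and further research

In a simple graph, the girth constraint of [1] has no effect on the optimal cost of $k$ edge-disjoint networks once $k$ reaches a threshold linear in $p$. Simplicity is needed: a triangle with every edge repeated $k$ times is a union of $k$ networks and has no long cycle.

The constant in the threshold remains open. We conjecture that the graphs of Proposition 3.2 are extremal, so that $\kappa(p)=\lceil(2p-1)/3\rceil$. We have proved this only for $p=3$. The first open case asks whether $\kappa(4)=3$. The complexity of the design problem for $2p/3\le k<6p$ and general $p$ is also open.
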